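\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{float}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\bag}{\operatorname{bag}}
\newcommand{\Err}{\operatorname{Err}}

\title{Optimal Private Component-by-Component Optimization\\ Without Quasi-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

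\begin{document}
\maketitle

\begin{abstract}
We determine the error of differentially private optimization over $k$ components when the objective need not be quasi-concave. Call $f:[N]^k\to\R$ componentwise $D$-modal if, after any prefix is fixed and the later components are minimized out, every sublevel set in the next component is a union of at most $D$ intervals. For sensitivity-one objectives of this kind, the optimal additive error of a general-purpose $(\eps,\delta)$-private optimizer is
\[
\widetilde\Theta\Big(\frac k\eps\min\Big\{\log N,\ \sqrt k\,\big(\log D+2^{\log^*N}\big)\Big\}\Big).
\]
The upper bound shows that giving up quasi-concavity costs only the logarithm of the number of local optima. The lower bound shows that the two overheads of choosing components in sequence, a factor $k$ from accumulated error and a factor $\sqrt k$ from composition, are simultaneously necessary, even for optimizers that choose all components together.

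We also determine which domains allow such savings. On every connected graph $G$ whose longest path has $\ell$ vertices, the optimal error for $D$-modal objectives is $\widetilde\Theta\big((\log D+\log\tw(G)+2^{\log^*\ell})/\eps\big)$, where $\tw(G)$ is the treewidth. As an application, the $\widetilde O(d^{2.5}+d^{1.5}2^{\log^*L})$ bound of Karni and Tsfadia for halfspaces is a special case of a bound for all semialgebraic objectives, obtained without convexification or relabeling.
\end{abstract}

\tableofcontents

\section{Introduction}

Many analyses of sensitive data end by choosing, from a large set of candidates, one that fits the data well. Differential privacy \cite{DMNS06} asks that this choice depend little on any single record. Two random outputs $X,X'$ are \emph{$(\eps,\delta)$-indistinguishable} if, for every event $\cE$,
\[
\Pr[X\in\cE]\le e^\eps\Pr[X'\in\cE]+\delta
\]
and the same holds with $X,X'$ exchanged. An algorithm is $(\eps,\delta)$-differentially private if its outputs on datasets that differ in one record are always indistinguishable in this sense. We ask how close to optimal a private choice can be when $\delta$ is small and positive.

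\subsection{Private Optimization}

Suppose that the dataset determines an objective $f$ on $N$ candidates, and that replacing a record changes each value of $f$ by at most one. The exponential mechanism \cite{MT07} minimizes $f$ up to additive error $O(\log N/\eps)$. If the candidates are discretized real numbers, this error is proportional to the number of bits of precision.

Beimel, Nissim and Stemmer \cite{BNS13} showed that the dependence on precision almost disappears when the candidates are ordered and $-f$ is quasi-concave. Cohen, Lyu, Nelson, Sarl\'os and Stemmer \cite{CLNSS23} proved that the optimal error for such objectives is $\widetilde\Theta(2^{\log^*N})$. Their guarantee requires every sublevel set of $f$ to be an interval, so it does not cover an objective with two local minima.

\subsection{Private Component-by-Component Optimization}

A solution with $k$ components can be chosen one component at a time. Given a prefix $p=(y_1,\dots,y_{i-1})$, one privately minimizes the \emph{profile}
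\begin{equation}\label{eq:profile}
f_p(y):=\min_{y_{i+1},\dots,y_k}f(p,y,y_{i+1},\dots,y_k).
\end{equation}
This scheme underlies a line of work on private learning of halfspaces \cite{BMNS19,KMST20,NTY25,KT26}. It raises two questions.

\paragraph{Is quasi-concavity needed?}
Even when $f$ counts violated linear inequalities, its profiles may have many local minima. The works above therefore modify the problem until quasi-concavity holds. They pass to Tukey depth \cite{BMNS19} or convexify the objective \cite{KMST20,NTY25}. Most recently, Karni and Tsfadia \cite{KT26} relabel the data after each component so that the remaining inequalities are feasible. In each case the proof of quasi-concavity uses the convexity of halfspaces.

\paragraph{Is the overhead needed?}
The errors of the $k$ steps add up, and advanced composition leaves each step a privacy budget of about $\eps/\sqrt k$. The total error is thus about $k^{3/2}$ times that of one step. Karni and Tsfadia ask how much of the overhead in their bounds is forced by privacy. There is reason to suspect the factor $\sqrt k$: the exponential mechanism on all of $[N]^k$ has only $k$ times the error that it has on $[N]$.

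\subsection{Our Results}

We answer both questions for general-purpose optimizers, which receive the objective as their input and must be private for every objective of sensitivity one. A function on $[N]$ is \emph{$D$-modal} if each of its sublevel sets is a union of at most $D$ intervals. This holds whenever it has at most $D$ local minima. A function on $[N]^k$ is \emph{componentwise $D$-modal} if all its profiles are $D$-modal.

In the next two statements, $\eps$ is at most a small constant and $0<\delta\le\eps/(2k)$. The notation $\widetilde\Theta$ hides factors polynomial in $\log(1/\delta)$ and in the iterated logarithm that appears in the bound.

\begin{theorem}[Informal version of Theorems~\ref{thm:upper} and~\ref{thm:lower}(a)]\label{thm:intro-main}
For $D\le N$ and $N$ at least a constant multiple of $k^2$, the optimal error for privately minimizing componentwise $D$-modal functions on $[N]^k$ is
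\[
\widetilde\Theta\Big(\frac k\eps\min\Big\{\log N,\ \sqrt k\,\big(\log D+2^{\log^*N}\big)\Big\}\Big).
\]
\end{theorem}

The first term in the minimum is attained by the exponential mechanism, and the second by our algorithm. For $k=1$, the theorem interpolates between quasi-concave optimization ($D=1$) and unrestricted selection ($D=N$). For general $k$, it says that no optimizer improves, beyond the hidden factors, on the better of the exponential mechanism and the component-by-component scheme.

The definition of modality makes sense on any graph: each sublevel set should induce at most $D$ connected components. We determine the optimal error for every connected graph.

\begin{theorem}[Informal version of Theorems~\ref{thm:upper} and~\ref{thm:lower}(b)]\label{thm:intro-graph}
Let $G$ be a connected graph with at least $\max\{2,D\}$ vertices, whose longest path has $\ell$ vertices. The optimal error for privately minimizing $D$-modal functions on $G$ is
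\[
\Theta\Big(\frac{\log D+\log\tw(G)}{\eps}\Big)+\widetilde\Theta\Big(\frac{2^{\log^*\ell}}\eps\Big).
\]
\end{theorem}

For example, the $N\times N$ grid has treewidth $N$. Hence, already in two dimensions, objectives with connected sublevel sets are as hard as arbitrary objectives, up to a constant factor. This is why Theorem~\ref{thm:intro-main} places its assumption on the profiles.

\subsubsection{Applications}

A set defined by $s$ polynomials of degree $\Delta$ in $k$ variables has at most $(2s\Delta)^{O(k)}$ connected components, and projection does not increase this number. Since our error is logarithmic in $D$, this gives a polynomial bound for all semialgebraic objectives (Theorem~\ref{thm:semialgebraic}). For learning, it reads as follows.

\begin{theorem}[Informal version of Corollary~\ref{cor:learning}]
Let a concept class on a finite domain $X$ have $k$ real parameters. Suppose that the label of each point is determined by the signs of $s$ polynomials of degree $\Delta$ in the parameters. Then the class has a proper private realizable PAC learner with sample complexity
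\[
\widetilde O\Big(\frac{k^{2.5}\log(2s\Delta)+k^{1.5}\,2^{\log^*|X|}}{\eps\alpha}\Big).
\]
\end{theorem}

For $d$-dimensional halfspaces over a grid of side $L$, this is one of the two bounds of \cite{KT26}. That bound therefore needs no convexity. The theorem also covers nonconvex models such as ReLU networks, and it has an agnostic version.

\subsection{Related Work}

Several mechanisms avoid the $\log N$ cost of selection under other assumptions. The choosing mechanism \cite{BNS13} requires each record to affect few candidates, and the large margin mechanism \cite{CHS14} requires few nearly optimal candidates. Balcan, Dick and Vitercik \cite{BDV18} privately optimize piecewise Lipschitz functions whose discontinuities are dispersed. We allow any number of nearly optimal candidates, and discontinuities that cluster at every scale.

Our algorithm uses the interior-point algorithm of \cite{CLNSS23} as a black box. Its matching of components (Lemma~\ref{lem:matching}) is an elementary case of the stability of persistent homology \cite{CEH07}. Its geometric weights, with a boundary layer charged to $\delta$, are in the spirit of the exponential mechanisms with data-dependent support of \cite{BNS13,MY26,DS27}. Locating a node of a tree by first choosing its depth is familiar from interior-point algorithms and from Yan's learner for VC dimension one \cite{Yan25}.

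Our lower bound is a fingerprinting argument \cite{BUV14}. Steinke and Ullman \cite{SU17} proved a $\sqrt k\log D$ lower bound for making $k$ selections from the same data. There the total quality of the selections has sensitivity $k$, whereas we need an objective of sensitivity one. We also use the random-prefix construction of Bun, Nissim, Stemmer and Vadhan \cite{BNSV15} and the doubling argument of \cite{CLNSS23}, which we redo in a form suited to composition. The cases $k=D=1$ and $k=1$, $D=N$ of Theorem~\ref{thm:intro-main} are essentially known \cite{CLNSS23,SU17}. Resampling the levels of a random nested family appears in the recent lower bound of Stemmer and Tsfadia \cite{ST26}.

\subsection{Open Questions}

Our lower bounds concern general-purpose optimizers. They do not give sample lower bounds for learning, and this paper does not close the gap in $d$ left by \cite{KT26} for halfspaces. They do show that reducing the $k^{3/2}$ overhead requires more than sensitivity and the modality of the profiles, such as the fact that an empirical loss is a sum over records. Which further properties of an objective suffice?

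We have not optimized the dependence on $\log(1/\delta)$. We also make no claim about running time, since evaluating a profile is itself an optimization problem.

\subsection{Paper Organization}

Section~\ref{sec:technique} explains the main ideas. Section~\ref{sec:prelim} states the results that we cite, and Section~\ref{sec:framework} defines the problem. Section~\ref{sec:generic} presents the optimizer, whose privacy and utility are proved in Sections~\ref{sec:privacy} and~\ref{sec:utility}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:applications} gives the applications. Appendix~\ref{app:decomposition} constructs the tree decomposition that the optimizer uses.

\section{Our Technique}\label{sec:technique}

\subsection{Selecting a Basin}

Call a connected component of a sublevel set a \emph{basin}. The basins that contain a given basin are nested, so once a low basin has been chosen, the remaining problem is essentially quasi-concave. The difficulty is to make this choice. Basins have no public names, and changing one record may split a basin into many.

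We never release the chosen basin. We only arrange that the choices for neighboring objectives can be matched so that one basin contains the other. Normalize the minimum to zero and fix a level $r$. For each $s\ge0$, consider the basins at level $r+s$ that reach down to level $r-s$. Each of them contains a basin that has the same property, with $s-1$ in place of $s$, for the neighboring objective. If we give these basins weight $e^{\eta s}$, matched basins have weights within a factor $e^\eta$.

Only the layer $s=0$ is unmatched. It has weight at most $D$, while a global minimizer contributes weight $e^{\eta r}$. Thus $r\approx\log(D/\delta)/\eta$ makes the unmatched probability at most $\delta$. The nested sequences of basins above two matched basins interlace, which is the relation under which the algorithm of \cite{CLNSS23} is private.

\subsection{Making Both Overheads Necessary}

For the lower bound, we would like to add up $k$ independent hard objectives and perturb all of them at once. However, the sum would then change by $k$.

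We insert a \emph{buffer} component after each hard component. It replaces the value $g$ just incurred by $\max\{g,\lambda(a)\}$, where $a$ is the buffer's value and $\lambda(a)$ is small only if $a$ shares a long prefix with a secret string. A private optimizer must almost always output an $a$ with $\lambda(a)>g$. At such a point, changing $g$ by one has no effect on the objective.

We attach independent copies of this construction to all prefixes and perturb them from the top down. Below any prefix whose value has changed, we stop. Every value of the objective then changes by at most one, yet all the hard components along the optimizer's own output are perturbed. Each component that the optimizer solves well adds a small positive drift to a test statistic. Privacy bounds the total drift by about $\eps\sqrt k$.

\section{Preliminaries}\label{sec:prelim}

We write $[N]=\{1,\dots,N\}$ and identify it with the path on $N$ vertices. Logarithms are to base two unless written $\ln$. The root of a tree has depth one, and every node is its own ancestor. A nonempty connected set of nodes has a unique shallowest node, its \emph{top}, which is an ancestor of all its nodes. For strings $a,w$, let $|a\wedge w|$ be the length of their longest common prefix. Strings are ordered lexicographically.

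\subsection{Differential privacy}

We use the following standard facts. The exponential mechanism \cite{MT07} is $(\eta,0)$-private and minimizes a sensitivity-one function on $n$ candidates up to error $(2/\eta)\ln(n/\beta)$, with probability at least $1-\beta$. Under adaptive composition, privacy parameters add. Moreover \cite{DRV10}, for every $\delta'>0$, the adaptive composition of $k$ mechanisms that are $(\eps_1,\delta_1)$-private is
\begin{equation}\label{eq:advanced}
\Big(\sqrt{2k\ln(1/\delta')}\,\eps_1+k\eps_1(e^{\eps_1}-1),\ k\delta_1+\delta'\Big)\text{-private}.
\end{equation}
Finally, the outputs of an $(\eps,\delta)$-private mechanism on inputs joined by $\kappa$ neighboring steps are $(\kappa\eps,\kappa e^{\kappa\eps}\delta)$-indistinguishable.

\subsection{Interior points}

Two nonincreasing sequences $z,z'$ of the same length \emph{interlace} if $z_{j+1}\le z'_j$ and $z'_{j+1}\le z_j$ for all $j$. In that case, for every threshold, the numbers of their entries above the threshold differ by at most one. The latter relation is the cumulative adjacency of \cite{CLNSS23}.

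\begin{theorem}[{\cite[Theorem 4.2]{CLNSS23}}]\label{thm:ip}
For $H\ge1$ and $\eta,\delta_0\in(0,1)$, there are an integer
\[
m(H,\eta,\delta_0)\le\frac{2^{\log^*H}}{\eta}\poly\Big(\log^*H,\log\frac1{\eta\delta_0}\Big)
\]
and an algorithm \textsc{Interior} that maps sequences $z_1\ge\dots\ge z_m$ in $[H]$ to elements of $[H]$, with the following properties. Its output lies in $[z_m,z_1]$ with probability at least $1-\delta_0$. Its outputs on interlacing sequences are $(\eta,\delta_0)$-indistinguishable.
\end{theorem}

\subsection{Graph-theoretic tools}

A \emph{tree decomposition} of a graph $G=(V,E)$ assigns a set $\bag(t)\subseteq V$ to each node $t$ of a tree. The nodes whose bags contain a given vertex must form a nonempty connected set, and the two ends of each edge must share a bag. The treewidth $\tw(G)$ is the least possible maximum bag size, minus one. We write $\ell(G)$ for the number of vertices of a longest path.

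\begin{lemma}[Shallow decompositions]\label{lem:decomposition}
Every connected graph $G$ has a rooted tree decomposition of depth at most $\ell(G)$ whose bags are nonempty and have size at most $3\tw(G)+6$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:decomposition}.
\end{proof}

\begin{theorem}[Polynomial grid minors \cite{CC16}]\label{thm:grid}
There is a constant $c>0$ such that every graph $G$ has an $n\times n$ grid minor with $n\ge c\,\tw(G)^c$. That is, $G$ has disjoint nonempty connected vertex sets $V_{ij}$, for $i,j\in[n]$, and any two sets whose indices are adjacent in the grid are joined by an edge.
\end{theorem}

\section{Component-by-Component Optimization Framework}\label{sec:framework}

\begin{definition}[Private optimizer]
Two real functions $f,f'$ on a finite set are \emph{neighbors} if $\|f-f'\|_\infty\le1$. An \emph{optimizer} is a randomized map $M$ from functions to points of their domain. It is \emph{$(\eps,\delta)$-private} if $M(f)$ and $M(f')$ are $(\eps,\delta)$-indistinguishable for all neighbors $f,f'$. Its \emph{error} on $f$ is $f(M(f))-\min f$.
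\end{definition}

If $f_S$ is any sensitivity-one objective of a dataset $S$ and $M$ is private, then $S\mapsto M(f_S)$ is differentially private. We require privacy on all functions, and accuracy only on the following ones.

\begin{definition}[Modality]
Let $G=(V,E)$ be a finite connected graph. A function $g:V\to\R$ is \emph{$D$-modal} if, for every $c\in\R$, the set $\{g\le c\}$ induces at most $D$ connected components. A function $f:V^k\to\R$ is \emph{componentwise $D$-modal} if its profile \eqref{eq:profile} is $D$-modal for every prefix $p$ of length $0,\dots,k-1$.
\end{definition}

\begin{definition}[Optimal error]
Let $\Err_{\eps,\delta}(G,k,D)$ be the infimum of all $c$ for which some $(\eps,\delta)$-private optimizer has error at most $c$, with probability at least $9/10$, on every componentwise $D$-modal function on $V^k$.
\end{definition}

The exponential mechanism gives $\Err_{\eps,\delta}([N],k,D)=O(k\log N/\eps)$.

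\section{Generic Optimizer}\label{sec:generic}

\begin{theorem}[Guarantee of \textsc{ComponentOpt}]\label{thm:upper}
Let $G$ be connected, let $\ell=\ell(G)$, and let $\eps,\delta,\beta\in(0,1)$. Algorithm~\ref{alg:component} is $(\eps,\delta)$-private on all functions $V^k\to\R$. On every componentwise $D$-modal function, with probability at least $1-\beta$, its error is
\[
O\left(\frac{k^{3/2}\sqrt{\log(2/\delta)}}{\eps}
\Big(\log D+\log(\tw(G)+1)+2^{\log^*\ell}\poly\Big(\log^*\ell,\log\frac k{\eps\delta\beta}\Big)\Big)\right).
\]
\end{theorem}

The main subroutine, \textsc{BasinOpt}, minimizes a function on a rooted tree. Its outcome $\bot$ keeps it private on functions that are not $D$-modal.

\begin{algorithm}[H]
\caption{\textsc{BasinOpt}}\label{alg:basin}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A function $F$ on a rooted tree $\cT$ of depth at most $H$.
\Statex \textbf{Parameters:} $D\ge1$, $\eta\in(0,1)$ and $\delta_0\in(0,1/4)$.
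\State Set $r\gets\lceil\eta^{-1}\ln(D/\delta_0^2)\rceil$, $m\gets m(H,\eta,\delta_0)$ and $\bar F\gets(F-\min F)/2$.
\State For integers $s\ge0$, let $\cJ_s$ be the set of components of $\{\bar F\le r+s\}$ that meet $\{\bar F\le r-s\}$.
\State Let $s_*$ be the least $s\ge0$ with $|\cJ_s|\le D$.
\State\label{line:sample} Sample an outcome with probability proportional to its weight. The outcomes are the pairs $(s,J)$ with $s\ge s_*$ and $J\in\cJ_s$, of weight $e^{\eta s}$, and the symbol $\bot$, of weight $De^{\eta s_*}/\delta_0$.
\If{the outcome is $\bot$} \Return the root.
\EndIf
\State For $j=0,\dots,m$, let $K_j$ be the component of $\{\bar F\le2r+j\}$ that contains $J$. Let $t_j$ be its top and $z_j$ the depth of $t_j$.
\State $z\gets\textsc{Interior}(z_1,\dots,z_m)$.
\State \Return the ancestor of $t_0$ at depth $\min\{z,z_0\}$.
\end{algorithmic}
\end{algorithm}

Since $\min\bar F=0$, the set $\cJ_r$ is nonempty and $\cJ_s$ is empty for $s>r$. Hence $s_*$ exists, there are finitely many outcomes, and a sampled $J$ lies in $\{\bar F\le2r\}$. The sets $K_j$ increase with $j$, so $z_0\ge z_1\ge\dots\ge z_m$.

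\begin{algorithm}[H]
\caption{\textsc{ComponentOpt}}\label{alg:component}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A function $f:V^k\to\R$.
\Statex \textbf{Parameters:} $D,\eps,\delta,\beta$, and a decomposition $\cT$ of $G$ as in Lemma~\ref{lem:decomposition}.
\State Set $\eta\gets\eps/\big(4\sqrt{8k\ln(2/\delta)}\big)$, $\delta_0\gets\min\{\delta,\beta\}/(20k)$ and $H\gets\ell(G)$.
\For{$i=1,\dots,k$}
\State Let $p=(y_1,\dots,y_{i-1})$, and define $F(t)=\min_{v\in\bag(t)}f_p(v)$ for $t\in\cT$.
\State $t\gets\textsc{BasinOpt}(F)$.
\State Choose $y_i\in\bag(t)$ by the $(\eta,0)$-private exponential mechanism for minimizing $f_p$.
\EndFor
\State \Return $(y_1,\dots,y_k)$.
\end{algorithmic}
\end{algorithm}

Theorem~\ref{thm:upper} follows from Lemmas~\ref{lem:privacy} and~\ref{lem:utility}.

\section{Privacy Analysis}\label{sec:privacy}

Fix neighbors $F,F'$ on $\cT$. Their minima differ by at most one, so $\|\bar F-\bar F'\|_\infty\le1$. Primes refer to the execution of \textsc{BasinOpt} on $F'$.

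\subsection{Matching the Basins}

\begin{lemma}[Matching]\label{lem:matching}
For each $s\ge1$ there is an injection $\phi:\cJ_s\to\cJ'_{s-1}$ with $\phi(J)\subseteq J$. Consequently, $|\cJ_s|$ is nonincreasing in $s$, and $|s_*-s'_*|\le1$.
\end{lemma}
\begin{proof}
Given $J\in\cJ_s$, choose $t\in J$ with $\bar F(t)\le r-s$. Then $\bar F'(t)\le r-(s-1)$. Let $\phi(J)$ be the component of $\{\bar F'\le r+s-1\}$ that contains $t$, so that $\phi(J)\in\cJ'_{s-1}$. This set is connected, contains $t$, and lies in $\{\bar F\le r+s\}$. Hence it lies in $J$. The members of $\cJ_s$ are disjoint, so $\phi$ is injective.

Taking $F'=F$ gives monotonicity. Also $|\cJ_{s'_*+1}|\le|\cJ'_{s'_*}|\le D$, so $s_*\le s'_*+1$. The reverse inequality follows by symmetry.
\end{proof}

Call an outcome of line~\ref{line:sample} \emph{regular} if it is $\bot$ or a pair $(s,J)$ with $s\ge s_*+2$. Match $\bot$ with $\bot$, and a regular pair $(s,J)$ with $(s-1,\phi(J))$. The latter is an outcome for $F'$, because $s-1\ge s_*+1\ge s'_*$. We write $o\mapsto o'$ for this injective map.

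\begin{lemma}[Comparison of probabilities]\label{lem:weights}
The sampled outcome is regular with probability at least $1-4\delta_0$. Every regular outcome $o$ satisfies
\[
(1-4\delta_0)\Pr[o]\le e^{2\eta}\,{\Pr}'[o'].
\]
\end{lemma}
\begin{proof}
Let $W,W'$ be the total weights. An irregular outcome has $s\in\{s_*,s_*+1\}$, and each of these two layers has at most $D$ members. Their total weight is at most $(1+e^\eta)De^{\eta s_*}$, which is at most $4\delta_0$ times the weight of $\bot$. This proves the first claim.

By Lemma~\ref{lem:matching}, the weight of a regular $o$ is at most $e^\eta$ times the weight of $o'$. Exchanging $F$ and $F'$ and summing over the regular outcomes gives $(1-4\delta_0)W'\le e^\eta W$. These two inequalities give the second claim.
\end{proof}

\subsection{Releasing a Node}

\begin{lemma}[Matched outcomes]\label{lem:continuation}
For every regular outcome $o$ and every set $\cE$ of nodes,
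\[
\Pr[\text{output}\in\cE\mid o]\le e^\eta\,{\Pr}'[\text{output}\in\cE\mid o']+2\delta_0.
\]
\end{lemma}
\begin{proof}
If $o=\bot$, both executions return the root. Otherwise let $o=(s,J)$. All the sets $K_j$ and $K'_j$ contain $\phi(J)$. The set $K_j$ is connected and lies in $\{\bar F'\le2r+j+1\}$, so $K_j\subseteq K'_{j+1}$ for $0\le j<m$. Likewise $K'_j\subseteq K_{j+1}$. Hence the two inputs to \textsc{Interior} interlace.

Both $t_0$ and $t'_0$ lie in $K_1$, so both are descendants of $t_1$. Therefore, on any value $z\le z_1$, both executions return the ancestor of $t_1$ at depth $z$. Let $Z$ be the set of $z\le z_1$ for which this ancestor is in $\cE$. By Theorem~\ref{thm:ip},
\[
\Pr[\text{output}\in\cE\mid o]\le\Pr[z\in Z\mid o]+\delta_0\le e^\eta\,{\Pr}'[z'\in Z\mid o']+2\delta_0,
\]
and $z'\in Z$ implies that the second execution outputs a node of $\cE$.
\end{proof}

\subsection{Privacy Calib.ration}

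\begin{lemma}\label{lem:privacy}
\textsc{BasinOpt} is $(3\eta,10\delta_0)$-private, and \textsc{ComponentOpt} is $(\eps,\delta)$-private.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:weights} and~\ref{lem:continuation}, and because $o\mapsto o'$ is injective,
\begin{align*}
\Pr[\text{output}\in\cE]
&\le8\delta_0+(1-4\delta_0)\sum_{o\text{ regular}}\Pr[o]\Pr[\text{output}\in\cE\mid o]\\
&\le10\delta_0+e^{3\eta}\,{\Pr}'[\text{output}\in\cE].
\end{align*}

Taking minima preserves the neighbor relation. So, for each fixed prefix, one iteration of \textsc{ComponentOpt} is $(4\eta,10\delta_0)$-private. Apply \eqref{eq:advanced} with $\eps_1=4\eta\le1$ and $\delta'=\delta/2$. The resulting parameters are at most
\[
\frac\eps2+\frac{\eps^2}{4\ln(2/\delta)}\le\eps
\qquad\text{and}\qquad
10k\delta_0+\frac\delta2\le\delta.\qedhere
\]
\end{proof}

\section{Utility Analysis}\label{sec:utility}

\begin{lemma}[One tree]\label{lem:basin-utility}
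If $F$ is $D$-modal, then \textsc{BasinOpt} has error at most $4r+2m$ with probability at least $1-2\delta_0$.
\end{lemma}
\begin{proof}
Here $s_*=0$. Since $\cJ_r$ is nonempty, the outcome $\bot$ has probability at most $De^{-\eta r}/\delta_0\le\delta_0$. Given any other outcome, $z_m\le z\le z_1$ except with probability $\delta_0$. The output then lies on the path from $t_0$ to its ancestor $t_m$. Both ends of this path belong to the connected set $K_m$, so the output does too. On $K_m$ we have $F-\min F\le2(2r+m)$.
\end{proof}

\begin{remark}[Shallow local minima]
Run the algorithm with $2r$ in place of $r$. Then $\bot$ has probability at most $\delta_0$ whenever $s_*\le r$. For error $8r+2m$, it therefore suffices that at most $D$ components of $\{\bar F\le3r\}$ meet $\{\bar F\le r\}$. Shallow or far-from-optimal local minima need not be counted.
\end{remark}

\begin{lemma}[All components]\label{lem:utility}
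\textsc{ComponentOpt} satisfies the error bound of Theorem~\ref{thm:upper}.
\end{lemma}
\begin{proof}
Fix an iteration. The set $\{F\le c\}$ consists of the nodes whose bags meet $\{f_p\le c\}$. In a tree decomposition, the nodes whose bags meet a given connected vertex set form a connected set. Hence $F$ is $D$-modal. Also $\min F=\min f_p$. By Lemma~\ref{lem:basin-utility} and the guarantee of the exponential mechanism, except with probability $3\delta_0$,
\[
f_p(y_i)-\min f_p\le4r+2m+\frac2\eta\ln\frac{3\tw(G)+6}{\delta_0}.
\]
For $i<k$, the value $f_p(y_i)$ is the minimum of the next profile. The left sides therefore sum to $f(y_1,\dots,y_k)-\min f$. All $k$ inequalities hold except with probability $3k\delta_0\le\beta$. Substituting $r$, $m$ and $\eta$ gives the bound.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Write $\log^+x=\max\{0,\log x\}$.

\begin{theorem}\label{thm:lower}
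There are constants $c,C>0$ such that the following holds for $0<\eps\le10^{-3}$ and $\delta\le\eps/(2k)$.
\begin{enumerate}
\item[(a)] If $N\ge\max\{D,Ck^2\}$, then
\[
\Err_{\eps,\delta}([N],k,D)\ge\frac{ck}\eps\min\left\{\frac{\log N}{\log(2k)},\ \sqrt k\Big(\log^+\frac D{\sqrt k}+2^{\log^*N}\Big)\right\}.
\]
\item[(b)] If $k=1$ and $G$ is connected with at least $\max\{2,D\}$ vertices, then
\[
\Err_{\eps,\delta}(G,1,D)\ge\frac c\eps\Big(\log D+\log\tw(G)+2^{\log^*\ell(G)}\Big).
\]
\end{enumerate}
\end{theorem}

We first define the property that we need from a single component and prove a direct-sum theorem for it. We then construct components with this property.

\subsection{Hard Components}

\begin{definition}[Hard component]\label{def:hard}
Let $\gamma>0$, and let $h$ be a positive integer. A \emph{$(\gamma,h)$-hard component} on a finite set $Y$ consists of:
\begin{itemize}
\item a finite Markov chain $P$, reversible with respect to a distribution $\pi$;
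\item for each state $x$, a function $g_x:Y\to\{0,\dots,h\}$ with minimum zero, and a set $A_x\subseteq Y$;
\item for each $y\in Y$, a \emph{test} $\tau_y(x,x')\in[-1,1]$ with $\tau_y(x,x')=-\tau_y(x',x)$.
\end{itemize}
These must satisfy the following conditions.
\begin{enumerate}
\item[(H1)] \textbf{Sensitivity.} If $P(x,x')>0$, then $g_x$ and $g_{x'}$ are neighbors.
\item[(H2)] \textbf{Drift.} For all $x,y$, the drift $d_y(x):=\sum_{x'}P(x,x')\tau_y(x,x')$ satisfies
\[
\gamma\Big(\one[y\in A_x]-\frac1{10}\Big)\le d_y(x)\le2\gamma.
\]
\item[(H3)] \textbf{Detection.} Let $X\sim\pi$. For each possible value $g$ of $g_X$ and each $y$ with $g(y)<h$,
\[
\Pr[y\notin A_X\mid g_X=g]\le1/10.
\]
\end{enumerate}
\end{definition}

The chain need not be irreducible, so a state may include secrets that never change. Two operations preserve hardness. Replacing every $g_x$ by $\min\{g_x,h'\}$, for an integer $1\le h'\le h$, gives a $(\gamma,h')$-hard component, where (H3) follows by averaging. We may also add points to $Y$ that have value $h$ and test zero, and that belong to no $A_x$.

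\subsection{The Direct-Sum Theorem}

Fix $q\ge1$ and a $(\gamma,h)$-hard component on $Y$, and set $B=20q$. We define a random objective with $2q-1$ components
\[
(y_1,a_1,\dots,y_{q-1},a_{q-1},y_q),\qquad y_i\in Y,\quad a_i\in[B]^{h+1}.
\]
A \emph{node at stage $i$} is a prefix $u_i=(y_1,a_1,\dots,y_{i-1},a_{i-1})$. Independently for each node $u$, draw $X_u\sim\pi$ and write $g_u=g_{X_u}$. Independently for each node $u$ at a stage less than $q$ and each $y\in Y$, draw a uniform string $w_{u,y}\in[B]^{h+1}$. Define
\[
\lambda_{u,y}(a)=h+1-|a\wedge w_{u,y}|,\qquad c_u(y,a)=\max\{g_u(y),\lambda_{u,y}(a)\},
\]
and
\begin{equation}\label{eq:hard-objective}
f(y_1,a_1,\dots,y_q)=\sum_{i<q}c_{u_i}(y_i,a_i)+g_{u_q}(y_q).
\end{equation}

We have $\min_ac_u(y,a)=g_u(y)$ and $\min g_u=0$. Therefore $\min f=0$, and each profile in a component $y_i$ is $g_{u_i}$ plus a constant. Each profile in a component $a_i$ is $c_{u_i}(y_i,\cdot)$ plus a constant. A nonempty sublevel set of this function consists of all strings with a given prefix, so it is an interval. Thus, if all $g_x$ are $D$-modal, then so are all profiles of $f$.

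\begin{theorem}[Direct sum]\label{thm:direct-sum}
Let $\gamma=1/(100\sqrt q)$, $0<\eps\le10^{-3}$, $\delta\le\eps/(2q)$ and $\kappa=\lfloor10^{-3}/\eps\rfloor$. Let $f$ be the random objective \eqref{eq:hard-objective}. Every $(\eps,\delta)$-private optimizer has error greater than $\kappa qh/10$ on $\kappa f$ with probability greater than $1/10$.
\end{theorem}
\begin{proof}
Suppose that some private optimizer violates the conclusion. Let $M$ multiply its input by $\kappa$ and then run this optimizer. If two functions are neighbors, their multiples by $\kappa$ are joined by $\kappa$ neighboring steps. Hence $M$ is $(\eps_1,\delta_1)$-private with
\[
\eps_1=10^{-3},\qquad\delta_1=10^{-3}/q.
\]
Let $o=(y_1,a_1,\dots,y_q)=M(f)$, and let $u_1,\dots,u_q$ be the nodes along $o$. By assumption, $f(o)\le qh/10$ with probability at least $9/10$. We write $X$ and $w$ for the collections of all states and all strings.

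\paragraph{Step 1: A neighboring objective.}
We define states $X'_u$ stage by stage, using fresh randomness and keeping $w$ fixed. The empty prefix is \emph{active}. At an active node, $X'_u$ is one step of the chain from $X_u$. At an inactive node, $X'_u=X_u$. Let $g'_u,c'_u,f'$ be the functions defined by $X'$. A node $(u,y,a)$ is active if and only if $u$ is active and $c'_u(y,a)=c_u(y,a)$.

At any point of the domain, once a summand of \eqref{eq:hard-objective} changes, all later nodes are inactive. So at most one summand changes, and by (H1) the functions $f,f'$ are neighbors.

Given $w$, the set of active nodes is a symmetric function of $(X,X')$, and
\[
\Pr[X=x,\ X'=x'\mid w]=\prod_{u\text{ active}}\pi(x_u)P(x_u,x'_u)\prod_{u\text{ inactive}}\pi(x_u)\one[x_u=x'_u].
\]
By reversibility, $(X,X',w)$ and $(X',X,w)$ have the same distribution.

Define the statistic
\[
T=T(X,X',o):=\sum_{i=1}^q\tau_{y_i}(X_{u_i},X'_{u_i}).
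\]
Let $\alpha_i$ be the indicator that $u_i$ is active, and let $d_i=d_{y_i}(X_{u_i})$. Condition on $(X,w,o)$ and reveal $X'_{u_1},X'_{u_2},\dots$ in order. Each $\alpha_i$ is determined before $X'_{u_i}$ is revealed. An inactive node contributes zero to $T$, by antisymmetry. So the $i$th summand has conditional mean $\alpha_id_i$ and conditional variance at most one. Since martingale differences are orthogonal and $|d_i|\le2\gamma$,
\begin{equation}\label{eq:moments}
\E T=\sum_{i=1}^q\E[\alpha_id_i],\qquad\E|T|\le\sqrt q+2\gamma q\le2\sqrt q.
\end{equation}

\paragraph{Step 2: Privacy bounds the drift.}
Let $p_f$ be the probability mass function of $M(f)$. Exchanging $X$ and $X'$ changes the sign of $T$ and preserves their joint distribution with $w$. Hence
\[
\E T=\frac12\,\E\sum_oT(X,X',o)\big(p_f(o)-p_{f'}(o)\big).
\]
For every $o$,
\[
|p_f(o)-p_{f'}(o)|\le(e^{\eps_1}-1)p_f(o)+\big(p_f(o)-e^{\eps_1}p_{f'}(o)\big)_++\big(p_{f'}(o)-e^{\eps_1}p_f(o)\big)_+.
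\]
By privacy, each of the last two terms has sum at most $\delta_1$ over $o$. Using $|T|\le q$ and \eqref{eq:moments}, we get
\begin{equation}\label{eq:drift-upper}
\E T\le\eps_1\E|T|+\delta_1q\le0.003\sqrt q.
\end{equation}

\paragraph{Step 3: The nodes along the output are active.}
For $i<q$, let $\cE_i$ be the event $\lambda_{u_i,y_i}(a_i)\le g_{u_i}(y_i)$. If no $\cE_i$ occurs, then, by integrality and (H1),
\[
\lambda_{u_i,y_i}(a_i)\ge g_{u_i}(y_i)+1\ge g'_{u_i}(y_i)\qquad\text{for all }i<q.
\]
In that case the first $q-1$ summands of $f(o)$ are unchanged, and all of $u_1,\dots,u_q$ are active.

To bound $\Pr[\cE_i]$, let $f^{(i)}$ be obtained from $f$ by replacing $g_u$ with $g_u+1$ at every node $u$ of stage $i$. This is a neighbor of $f$. Given $X$, it depends on a stage-$i$ string $w_{u,y}$ only through the first $h-g_u(y)$ symbols. The event $\cE_i$ requires $a_i$ to match the next symbol of $w_{u_i,y_i}$ as well. So the output of $M(f^{(i)})$ satisfies $\cE_i$ with probability at most $1/B$. Applying privacy for each fixed $(X,w)$ and averaging gives $\Pr[\cE_i]\le e^{\eps_1}/B+\delta_1$. Consequently,
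\begin{equation}\label{eq:active}
\Pr[\alpha_i=0]\le q\big(e^{\eps_1}/B+\delta_1\big)\le1/10\qquad\text{for every }i.
\end{equation}

\paragraph{Step 4: Accuracy forces a larger drift.}
We have $f(o)\ge\sum_ig_{u_i}(y_i)$. Thus, with probability at least $9/10$, at most $q/10$ stages have $g_{u_i}(y_i)=h$. It follows that
\begin{equation}\label{eq:accurate}
\sum_{i=1}^q\Pr[g_{u_i}(y_i)=h]\le q/5.
\end{equation}
The output $o$ depends on $X$ only through the functions $g_u$. Given all these functions, $w$ and $o$, the state $X_{u_i}$ therefore has law $\pi$ conditioned on its own function. By (H3),
\begin{equation}\label{eq:detected}
\Pr\big[g_{u_i}(y_i)<h\text{ and }y_i\notin A_{X_{u_i}}\big]\le1/10.
\end{equation}
Combining (H2) with \eqref{eq:moments} and \eqref{eq:active}--\eqref{eq:detected},
\[
\E T\ge\gamma\sum_{i=1}^q\Big(\Pr\big[\alpha_i=1,\ y_i\in A_{X_{u_i}}\big]-\frac1{10}\Big)
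\ge\gamma q\Big(1-\frac1{10}-\frac15-\frac1{10}-\frac1{10}\Big)=0.005\sqrt q.
\]
This contradicts \eqref{eq:drift-upper}.
\end{proof}

\subsection{Constructing Hard Components}

All our tests come from one-dimensional walks.

\begin{lemma}[Tests from a walk]\label{lem:walk}
Let $P$ be reversible with respect to $\pi$, and let $\sigma$ map states to $\{0,\dots,n\}$. Suppose that a step changes $\sigma$ by at most one, with probabilities that depend only on the current value of $\sigma$. Let $\mu$ be the law of $\sigma$ under $\pi$, and assume that it has full support. Let $Q_s$ be the stationary probability of a step from $\sigma=s$ to $\sigma=s+1$, and suppose that
\[
Q_s\ge\gamma\,\mu(\{0,\dots,s\})\qquad\text{for all }0\le s<n.
\]
Then, for every $I\subseteq\{0,\dots,n\}$, there is a test whose drift at each state $x$ is $\gamma(\one[\sigma(x)\in I]-\mu(I))$.
\end{lemma}
\begin{proof}
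Put $\Phi_s=\sum_{j\le s}\mu(j)(\one[j\in I]-\mu(I))$. Then $\Phi_{-1}=\Phi_n=0$ and $|\Phi_s|\le\mu(\{0,\dots,s\})$. Let the test be $\gamma\Phi_s/Q_s$ when $\sigma$ goes from $s$ to $s+1$, the negative of this when $\sigma$ goes from $s+1$ to $s$, and zero otherwise. It takes values in $[-1,1]$. By reversibility, from $\sigma=s$ the walk goes up with probability $Q_s/\mu(s)$ if $s<n$, and down with probability $Q_{s-1}/\mu(s)$ if $s>0$. The drift is therefore $\gamma(\Phi_s-\Phi_{s-1})/\mu(s)$, as claimed.
\end{proof}

\begin{lemma}[Selection]\label{lem:selection}
Let $\gamma\le1/50$, $b=\lfloor1/(4\gamma)\rfloor$ and $D\ge64b$. There is a $(\gamma,h)$-hard component on at most $D$ points with
\[
h=b\big(\lfloor\log(D/b)\rfloor-5\big).
\]
It has $A_x=\{g_x<h\}$ and $d_y(x)=\gamma(\one[y\in A_x]-\nu)$ for some $0\le\nu\le1/32$.
\end{lemma}
\begin{proof}
Let $j=\lfloor\log(D/b)\rfloor$, and put $n_s=2^{\lfloor s/b\rfloor}$ for $0\le s<jb$. Take $\sum_sn_s=b(2^j-1)\le D$ points. A state assigns a level to each point, with exactly $n_s$ points at level $s$. Let $\pi$ be uniform.

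In one step, choose a parity uniformly. For every $s<jb-1$ of that parity, exchange the $n_s$ points at level $s$ with a uniformly chosen set of $n_s$ points at level $s+1$. Each move is undone by a move of the same probability, so the chain is reversible.

Let $\sigma_y(x)$ be the level of $y$, and set $g_x(y)=\min\{\sigma_y(x),h\}$ and $A_x=\{g_x<h\}$. Conditions (H1) and (H3) are immediate. A point moves from level $s$ to $s+1$ with probability $1/2$, and from $s+1$ to $s$ with probability $n_s/(2n_{s+1})$. The law $\mu$ of its level is proportional to $n_s$. Hence $Q_s=\mu(s)/2$ and $\mu(\{0,\dots,s\})\le2b\mu(s)$, so Lemma~\ref{lem:walk} applies. Use it with $I=\{0,\dots,h-1\}$, which has measure $\nu=(2^{j-5}-1)/(2^j-1)\le1/32$.
\end{proof}

\begin{lemma}[Unimodal functions]\label{lem:unimodal}
For $\gamma\le1/100$ and $N\ge20^{21}$, there is a $(\gamma,h)$-hard component on $[N]$ whose functions are all $1$-modal, with $h=\Omega(2^{\log^*N}/\gamma)$.
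\end{lemma}
\begin{proof}
We use an intermediate notion. A \emph{hard sequence} on $[H]$, of length $n$ and slack $\rho$, consists of a reversible chain, sets $A_x\subseteq[H]$ and tests that satisfy (H2), together with a sequence $z_1(x)\ge\dots\ge z_n(x)$ in $[H]$ for each state. The sequences of consecutive states must interlace. Moreover, for $X\sim\pi$, each possible value $z$ of $z(X)$, and each $y\in[z_n,z_1]$, we require
\[
\Pr[y\notin A_X\mid z(X)=z]\le\rho.
\]

\paragraph{The initial sequence.}
Let $b=\lfloor1/(40\gamma)\rfloor$. Take the walk on $\{0,\dots,20b-1\}$ that proposes a uniform step $\pm1$ and stays in place if the step would leave the range. It is reversible with respect to the uniform distribution, and $Q_s=1/(40b)\ge\gamma$. Set
\[
z_j(x)=1+\lfloor(x+b-j)/b\rfloor\in[21]\quad(j\in[b]),\qquad A_x=[z_b(x),z_1(x)].
\]
Consecutive states interlace, since $z_{j+1}(x+1)=z_j(x)$. We have $y\in A_x$ exactly when $|x-(y-1)b|<b$, which holds for at most a tenth of the states. By Lemma~\ref{lem:walk}, this is a hard sequence on $[21]$ of length $b$ and slack zero.

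\paragraph{Doubling.}
Given a hard sequence on $[H]$ of length $n$ and slack $\rho$, and an integer $R\ge2$, we build one on the ordered set $[R]^H$ of length $2n$ and slack $\rho+1/R$. Add to the state an independent uniform string $w\in[R]^H$ that never changes. Define
\[
I_j=\{a\in[R]^H:|a\wedge w|\ge z_j(x)\}.
\]
These are intervals with $w\in I_1\subseteq\dots\subseteq I_n$. The new sequence is
\[
\max I_n\ge\dots\ge\max I_1\ge\min I_1\ge\dots\ge\min I_n.
\]
For consecutive states, $I_j\subseteq I'_{j+1}$ and $I'_j\subseteq I_{j+1}$, and both $I_1$ and $I'_1$ contain $w$. So the new sequences interlace.

A string $a$ inherits the test of the point $|a\wedge w|$, and it belongs to $A_{(x,w)}$ if and only if $|a\wedge w|\in A_x$. If $|a\wedge w|=0$, its test is zero. Since $w$ never changes, (H2) is preserved.

The new sequence carries exactly the same information as $z(X)$ and the first $z_1$ symbols of $w$. Condition on these, and let $a\in I_n$. Then $y=\min\{|a\wedge w|,z_1\}$ is determined and lies in $[z_n,z_1]$, so $y\notin A_X$ with probability at most $\rho$. The remaining symbols of $w$ are uniform, so $|a\wedge w|\ne y$ with probability at most $1/R$. This gives slack $\rho+1/R$.

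\paragraph{Iteration.}
Apply doubling with $R_i=20\cdot2^i$ for $i=0,1,\dots$. The slack stays below $1/10$. The domain sizes are $H_0=21$ and $H_{i+1}=R_i^{H_i}$. Since $R_i\le H_i$, we have $H_{i+1}^2\le2^{H_i^2}$, and hence $\log^*H_i\le i+O(1)$. Let $i\ge1$ be the largest index with $H_i\le N$. Then $i\ge\log^*N-O(1)$.

The $i$th doubling produces nested intervals $I_1\subseteq\dots\subseteq I_h$ with $h=b2^{i-1}$. Define $g(a)=|\{j:a\notin I_j\}|$. This function is $1$-modal and has minimum zero. The inclusions between the intervals of consecutive states give (H1). The function $g$ carries the same information as the doubled sequence, and $g(a)<h$ exactly when $a\in I_h$. This gives (H3). Finally, add points of value $h$ to extend the domain to $[N]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (a).}
Let $q=\lceil k/2\rceil$, $\gamma=1/(100\sqrt q)$ and $C=20^{21}$. Lemma~\ref{lem:unimodal} gives a hard component with $h=\Omega(\sqrt k\,2^{\log^*N})$. If $D/\sqrt k$ exceeds a sufficiently large constant, Lemma~\ref{lem:selection} gives one with $h=\Omega(\sqrt k\log(D/\sqrt k))$. Its functions are $D$-modal because it has at most $D$ points. Choose the component with the larger $h$, and truncate it if necessary so that
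\[
h\le\lfloor\log N/\log(20q)\rfloor-1.
\]
Since $N\ge(20q)^2$, the right side is at least $\log N/(3\log(20q))$. So $h$ is at least a constant times the minimum in the statement.

Each of the $2q-1\le k$ components of \eqref{eq:hard-objective} now ranges over an ordered set of size at most $N$. Pull each one back along a monotone surjection from $[N]$, and add a dummy component if $k$ is even. This preserves neighbors, errors and the modality of profiles. Theorem~\ref{thm:direct-sum} gives $\Err_{\eps,\delta}([N],k,D)\ge\kappa qh/10=\Omega(kh/\eps)$.

\paragraph{Part (b).}
Take $q=1$ and $\gamma=1/100$. By Theorem~\ref{thm:direct-sum}, a $(\gamma,h)$-hard component on $V$ with $D$-modal functions forces error $\Omega(h/\eps)$. We give three such components. In each, unused vertices have value $h$. The sublevel set at $h$ is then all of $G$, which is connected.

First, place the component of Lemma~\ref{lem:selection} on any set of at most $D$ vertices. It is $D$-modal and has $h=\Omega(\log D)$. Second, place the component of Lemma~\ref{lem:unimodal} along a longest path. It is $1$-modal and has $h=\Omega(2^{\log^*\ell(G)})$.

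Third, take a grid minor from Theorem~\ref{thm:grid}. Apply Lemma~\ref{lem:selection} with drift parameter $2\gamma$ and with the side of the grid in place of $D$. Identify its points with $[n]$, and keep only an $n\times n$ subgrid. For $v\in V_{ij}$, define
\[
\widetilde g_x(v)=\min\{g_x(i),g_x(j)\},\qquad\widetilde\tau_v=(\tau_i+\tau_j)/2,
\]
and let $\widetilde A_x=\{\widetilde g_x<h\}$. Conditions (H1) and (H3) are immediate. The drift of $\widetilde\tau_v$ is $\gamma(\one[i\in A_x]+\one[j\in A_x]-2\nu)$ with $2\nu\le1/16$, which gives (H2). A nonempty sublevel set below $h$ is the union of row $i$ and column $i$ over some set of indices $i$, and so is connected. Thus this component is $1$-modal and has $h=\Omega(\log\tw(G))$.

The three constructions apply once $D$, $\ell(G)$ or $\tw(G)$, respectively, exceeds a constant. Smaller values are covered by a lower bound of $\Omega(1/\eps)$. To see it, take distinct vertices $u,u'$. The $1$-modal functions $v\mapsto\kappa\one[v\ne u]$ and $v\mapsto\kappa\one[v\ne u']$ give $(10^{-3},10^{-3})$-indistinguishable outputs. These outputs cannot equal $u$ and $u'$, respectively, with probability $9/10$ each. Hence the optimal error is at least $\kappa$.\qed

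\section{Applications}\label{sec:applications}

\subsection{Semialgebraic Objectives}

For $s,\Delta\ge1$, a subset of $\R^k$ has \emph{complexity $(s,\Delta)$} if membership in it is determined by the signs of at most $s$ polynomials of degree at most $\Delta$. The realizable sign conditions of such a family have at most $(2s\Delta)^{O(k)}$ connected components in total \cite{BPR05}. In this section, $\widetilde O$ hides factors polynomial in the iterated logarithms and in the logarithms of $n,k,1/\alpha,1/\beta,1/\eps,1/\delta$.

\begin{theorem}\label{thm:semialgebraic}
Let $Z$ be a finite set of records. For $S\in Z^n$, let $f_S:\R^k\to\{0,1,2,\dots\}$ be an objective of sensitivity one, each of whose sublevel sets has complexity $(s,\Delta)$. There is an $(\eps,\delta)$-differentially private algorithm that, with probability at least $1-\beta$, returns $\theta\in\R^k$ with
\[
f_S(\theta)\le\min f_S+\widetilde O\Big(\frac{k^{3/2}}\eps\big(k\log(2s\Delta)+2^{\log^*|Z|}\big)\Big).
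\]
\end{theorem}
\begin{proof}
Define the profiles $(f_S)_p$ by \eqref{eq:profile}, with minima over the reals. These minima are attained because $f_S$ takes nonnegative integer values. A sublevel set of $(f_S)_p$ is therefore the projection to one coordinate of a slice of a sublevel set of $f_S$. The slice has complexity $(s,\Delta)$, so the projection is a union of at most $D=(2s\Delta)^{O(k)}$ intervals.

For each prefix $p$, form a set $Y_p\subset\R$ by choosing one minimizer of $(f_{S'})_p$ for every $S'\in Z^n$. This set does not depend on the input and has at most $|Z|^n$ elements. View it as a path in increasing order, rooted at one end. The restriction of $(f_S)_p$ to $Y_p$ is $D$-modal and has the same minimum as $(f_S)_p$.

Choose each coordinate by running \textsc{BasinOpt} on this restriction, with $H=|Z|^n$ and with $\eta,\delta_0$ as in Algorithm~\ref{alg:component}. The composition in Lemma~\ref{lem:privacy} gives privacy. By Lemma~\ref{lem:basin-utility} and the telescoping sum in Lemma~\ref{lem:utility}, the error is at most $k(4r+2m)$ with probability at least $1-\beta$. Since $2^{\log^*H}=O(2^{\log^*|Z|}+\log n)$, this is the stated bound.
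\end{proof}

The objective need not be a sum over records. For instance, it may be the largest number of mistakes that a classifier makes on any of several fixed subpopulations.

\subsection{Proper Learning}

\begin{corollary}\label{cor:learning}
Let $\{c_\theta:\theta\in\R^k\}$ be a binary concept class on a finite domain $X$. Suppose that $\{\theta:c_\theta(x)=1\}$ has complexity $(s,\Delta)$ for every $x\in X$, and put $v=k\log(2s\Delta)$. Then the class has a proper $(\eps,\delta)$-differentially private agnostic learner with excess error $\alpha$, failure probability $\beta$, and sample complexity
\[
\widetilde O\Big(\frac v{\alpha^2}+\frac{k^{3/2}\big(v+2^{\log^*|X|}\big)}{\eps\alpha}\Big).
\]
In the realizable setting the first term can be omitted.
\end{corollary}
\begin{proof}
The number of mistakes of $c_\theta$ on $n$ labeled examples has sensitivity one, and its sublevel sets have complexity $(ns,\Delta)$. For the stated $n$, Theorem~\ref{thm:semialgebraic} gives empirical error within $\alpha/2$ of the optimum, except with probability $\beta/2$. Counting sign conditions shows that the class has VC dimension $O(v)$ \cite{GJ95}. The standard VC bounds (see \cite{AB99}) transfer the guarantee to the population using $\widetilde O(v/\alpha^2)$ examples, or $\widetilde O(v/\alpha)$ examples in the realizable setting.
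\end{proof}

\paragraph{Halfspaces.}
Here $k=d+1$, $s=\Delta=1$ and $|X|=L^d$. The realizable bound is $\widetilde O\big((d^{2.5}+d^{1.5}2^{\log^*L})/(\eps\alpha)\big)$, which matches the quasi-concave instantiation of \cite{KT26}. The learner minimizes the number of mistakes directly, with no relabeling and no perturbation into general position.

\paragraph{ReLU networks.}
Consider a feedforward network with $k$ weights and biases and $U$ units, where the hidden units are ReLUs and the output unit is thresholded. For a fixed input and a fixed activation pattern, each pre-activation is a polynomial of degree at most $U$ in the parameters. Thus $s\le U2^U$, $\Delta\le U$ and $v=O(kU)$. The sample complexity is polynomial in the size of the network, and it depends on the input precision only through $\log^*|X|$. No bound on the weights and no margin is required.

\appendix

\section{Shallow Tree Decompositions}\label{app:decomposition}

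We prove Lemma~\ref{lem:decomposition} by combining the usual recursive separator construction with a depth-first search tree. Let $\omega=\tw(G)$. We use the following property of treewidth \cite{RS86}. For every $U\subseteq V$, there is a set $S$ of at most $\omega+1$ vertices such that each component of $G-S$ contains at most $|U|/2$ vertices of $U$.

Fix a depth-first search tree of $G$. Its depth is at most $\ell(G)$. Every edge of $G$ joins a vertex to one of its ancestors, so each nonempty connected vertex set $C$ has a unique shallowest vertex $v_C$. Let $\partial C$ be the set of vertices outside $C$ that have a neighbor in $C$.

The nodes of the decomposition are connected sets $C$ with $|\partial C|\le2\omega+4$. The root is $V$. Given a node $C$, choose $S$ as above for $U=\partial C$, and put
\[
S_C=(S\cap C)\cup\{v_C\},\qquad\bag(C)=\partial C\cup S_C.
\]
The children of $C$ are the components of $C\setminus S_C$.

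Let $C'$ be a child. Then $\partial C'\subseteq\bag(C)$. At most $\omega+2$ vertices of $\partial C'$ lie in $S\cup\{v_C\}$. The others lie in $\partial C$ and in the component of $G-S$ that contains $C'$, so there are at most $\omega+2$ of them. Thus $|\partial C'|\le2\omega+4$, and every bag has size at most $3\omega+6$. The vertex $v_{C'}$ is strictly deeper than $v_C$, so the decomposition has depth at most $\ell(G)$.

It remains to check the two axioms. Each vertex $v$ belongs to $S_C$ for exactly one node $C$. The other bags that contain $v$ are those of the descendants $C'$ of $C$ with $v\in\partial C'$. Every node strictly between $C$ and such a $C'$ contains $C'$ and excludes $v$, so it also has $v$ in its boundary. Hence the nodes whose bags contain $v$ are connected. Finally, let $uv$ be an edge, with $u\in S_C$ and $v\in S_{C'}$. The two vertices stay in the same node until one of them is removed, so we may assume that $C'$ is $C$ or a descendant of $C$. Then $u\in S_{C'}\cup\partial C'$, and $\bag(C')$ contains both vertices.\qed

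\end{document}
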